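\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eop}{$\quad\blacktriangle$}

\begin{document}

\begin{center}
{\large\bf ON COMPARISON OF NONNEGATIVE GAUSSIAN QUADRATIC FORMS:
THE MAXIMAL NUMBER OF CROSSINGS, AND ABSENCE OF AN ELEMENTARY
CRITERION IN THREE OR MORE VARIABLES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation} \normalsize
Distribution functions of two nonnegative quadratic forms in $n\geq 2$
real standard Gaussian variables either coincide or meet at no more than
$2n-3$ positive points, and this bound is attained for every $n\geq 2$.
For $n\geq 3$ the stochastic order of such forms has no elementary
description: it is not definable in the real field with the exponential
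and restricted analytic functions.
\end{quotation}

\vskip 0.7cm

Throughout, $\xi_1,\ldots,\xi_n$ are independent real
${\mathcal N}(0,1)$ variables and $\R_+=[0,\infty)$. With a vector of
weights $\ba\in\R_+^n$ we associate the form and its distribution function
$$
Q_{\ba}=\sum_{i=1}^n a_i\xi_i^2,\qquad
\beta(x,\ba)=\mathbf{P}(Q_{\ba}<x),\quad x>0 .
$$
Burnashev \cite{Bur}, motivated by detection of stochastic signals, posed
the problem of describing those $\ba,\bb$ and $x$ for which
\begin{equation}\label{main}
\beta(x,\ba)\leq\beta(x,\bb).
\end{equation}
The problem contains two questions. What can the set of solutions $x$ look
like? And what condition on $\ba,\bb$ is necessary and sufficient for
\eqref{main} to hold at all $x>0$? In the latter case we write
$\ba\succeq\bb$.

Put $\Delta(x)=\beta(x,\bb)-\beta(x,\ba)$. By $k=k(\ba,\bb)$ we denote the
least number of positions in which $\ba$ differs from a permutation of
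$\bb$. Then $\Delta\equiv0$ only if $k=0$. By $S(f)$ we denote the number
of sign changes of a function $f$ on $(0,\infty)$, zero values being
ignored. Sign changes of $\Delta$ are called {\it crossings}.

{\bf 1. Known comparison theorems}.
Arrange the weights in decreasing order. If
$a_1+\cdots+a_j\geq b_1+\cdots+b_j$ for all $j$, then \eqref{main} holds for
$x\geq2\sum b_i$ \cite{Bak}. If
\begin{equation}\label{logmaj}
a_1\cdots a_j\geq b_1\cdots b_j,\qquad j=1,\ldots,n,
\end{equation}
then $\ba\succeq\bb$; see \cite{BDHP,Yu11}. In \cite{Bur} the inequality
\eqref{main} is obtained on initial intervals $(0,x_0]$, and in some cases
for all $x$. The conditions there involve roots of logarithmic equations
and suprema over auxiliary vectors.

Necessary conditions come from the standard relations, valid for positive
weights,
\begin{equation}\label{ends}
\begin{gathered}
\beta(x,\ba)=\frac{(x/2)^{n/2}}{\Gamma(n/2+1)\sqrt{a_1\cdots a_n}}
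\left[1-\frac{x}{2(n+2)}\sum_{i=1}^n\frac1{a_i}+O(x^2)\right],
\quad x\to0,\\
\ln[1-\beta(x,\ba)]\sim-\frac{x}{2\max_i a_i},\quad x\to\infty .
\end{gathered}
\end{equation}
They show that \eqref{logmaj} is an exact criterion for $n=2$.

Diaconis and Perlman \cite{DP} conjectured that two weighted sums of i.i.d.\
gamma variables have exactly one crossing if one weight vector majorizes
the other and is not its permutation. Yu \cite{Yu17} proved this for shape
parameters not less than $1$. For smaller shapes, including the shape $1/2$
of $\xi_i^2$, he constructed examples with $n=3$ and at least three
crossings. We know of no earlier upper bound for the number of crossings of
two arbitrary forms $Q_{\ba},Q_{\bb}$ with $n\geq3$.

Theorem 1 below gives the exact maximum of that number in every dimension.
Theorem 2, whose proof uses Theorem 1, answers the second question in the
negative: for $n\geq3$ no condition of the kinds listed above, however
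complicated, is both necessary and sufficient.

{\bf 2. The first result}.

T h e o r e m \,1. {\it Let $n\geq2$ and $1\leq k\leq n$.}

1) {\it If $\ba,\bb\in\R_+^n$ and $k(\ba,\bb)=k$, then the number of points
$x>0$ with $\beta(x,\ba)=\beta(x,\bb)$ does not exceed}
$$
M(n,k)=\min\{2k-2,\ 2n-3\}.
$$

2) {\it There exist vectors $\ba,\bb\in\R_+^n$ with positive components and
$k(\ba,\bb)=k$ that have exactly $M(n,k)$ crossings.}

{\it Remark} 1. For $n$ complex Gaussian variables and positive weights,
$\Delta$ is an exponential polynomial with at most $2n$ terms and a zero of
order at least $n$ at the origin. So it has at most $n-1$ positive zeros.
Real forms can cross almost twice as often.

We shall use the following fact. A sum of independent gamma variables with
positive scales and total shape $\gamma$ is the product of a standard gamma
variable of shape $\gamma$ and an independent factor lying between the
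extreme scales. Hence its density is $x^{\gamma-1}$ times an entire
function, and all derivatives of the density decay exponentially. In
particular, $\Delta$ is analytic on $(0,\infty)$.

{\bf 3. Upper bound}. Let $\mu$ be a real, locally integrable function on
$[0,\infty)$, continuous outside a finite set and of at most polynomial
growth at infinity. Write $L[\mu](x)=\int_0^\infty e^{-tx}\mu(t)\,dt$.

L e m m a \,1. 1) $S(L[\mu])\leq S(\mu)$.

2) {\it For any real $\tau$ we have $S(L[(\tau-t)\mu])\geq S(L[\mu])-1$. If
$\mu$ is integrable and $\int\mu\,dt=0$, then
$S(L[(\tau-t)\mu])\geq S(L[\mu])$.}

P r o o f. Part 1) is Laguerre's rule of signs \cite[Part V, Ch.~1]{PS},
which also holds for Mellin transforms. For part 2), the function
$f(x)=e^{\tau x}L[\mu](x)$ has derivative $e^{\tau x}L[(\tau-t)\mu](x)$.
Apply the mean value theorem between points where $f$ has alternating
signs. If $\int\mu\,dt=0$, then $f(0+)=0$, and the origin can be added to
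these points. \eop

Introduce the polynomials
$$
A(z)=\prod_{i=1}^n(1-2a_iz),\qquad B(z)=\prod_{i=1}^n(1-2b_iz).
$$
Let $k\geq1$, and let $C$ be the product of their $n-k$ common factors. Then
$$
A(z)-B(z)=zC(z)R(z),\qquad d=\deg R\leq k-1,
$$
where the polynomial $R\not\equiv0$ does not depend on the common weights.
Call the pair $\ba,\bb$ {\it regular} if the components of each vector are
positive and distinct, and $R$ and $C$ have no common zero.

P r o p o s i t i o n \,1. {\it For a regular pair $S(\Delta)\leq2d$. If,
in addition, $d\geq1$ and $\max a_i\neq\max b_i$, then
$S(\Delta)\leq2d-1$.}

The proof starts from Smirnov's integral \cite{Smi}. The idea of controlling
sign changes through the argument of a Laplace transform on its cut is taken
from Kwa\'snicki's work on bell-shaped functions \cite{Kwa}. Zeros of
$A^{-1/2}-B^{-1/2}$ on the negative half-axis were counted by means of the
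polynomial $A-B$ in \cite{MTY}.

P r o o f. 1) {\it Integral representation.} Let $t_1<\cdots<t_{n+k}$ be
the distinct zeros of $AB$. Take the principal square root of each linear
factor and put
$$
w(z)=A(z)^{-1/2}-B(z)^{-1/2},\qquad z\in\mathbb{C}\setminus[t_1,\infty).
$$
For real $t$ we use boundary values from the upper half-plane. If $n_a(t)$
and $n_b(t)$ are the numbers of zeros of $A$ and $B$ in $(0,t)$, then
\begin{equation}\label{bv}
w(t)=i^{\,n_a(t)}|A(t)|^{-1/2}-i^{\,n_b(t)}|B(t)|^{-1/2}.
\end{equation}
Since $\E e^{zQ_{\ba}}=A(z)^{-1/2}$, for $z<0$ we have
$$
\int_0^\infty e^{zx}\Delta(x)\,dx=\frac{w(z)}{z}
=\frac1\pi\int_{t_1}^\infty\frac{\operatorname{Im}w(t)}{t(t-z)}\,dt .
$$
The second equality is Cauchy's formula in the cut plane. It applies because
$w(0)=0$, $w(z)=O(|z|^{-n/2})$ at infinity, and
$w(z)=O(|z-t_j|^{-1/2})$ near $t_j$. Thus
$\Delta=L[\operatorname{Im}w(t)/(\pi t)]$.

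Let $r_1<\cdots<r_q$ be the zeros of odd order of the function \eqref{bv} in
$(t_1,\infty)$, away from the points $t_j$. They are zeros of $R$, so
$q\leq d$. Put
$$
\Pi(z)=\prod_{j=1}^q(r_j-z),\qquad g(z)=\frac{w(z)}{\pi z\Pi(z)},\qquad
\sigma(t)=\operatorname{Im}g(t).
$$
The function $g$ is bounded near $0$ and near each $r_j$, and
$\Delta=L[\Pi\sigma]$.

2) {\it Vanishing moments.} Denote $m=\lceil n/2\rceil+k-1$. At infinity
$$
w(z)=O\big(|z|^{-n/2-k+d+1}\big).
$$
For $d=k-1$ this is the estimate already used. For $d<k-1$ we have
$A/B=1+O(|z|^{d+1-k})$, while $A^{1/2}B^{-1/2}$ has a positive limit, which
must be $1$; the estimate follows. Hence $g(z)=O(|z|^{-n/2-k+d-q})$.
Integrate $z^jg(z)$ over the boundary of a large upper half-disc and take
imaginary parts. Since $g$ is real on $(-\infty,t_1)$, we obtain
\begin{equation}\label{mom}
\int_0^\infty t^j\sigma(t)\,dt=0,\qquad j=0,\ldots,m-d+q-1,
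\end{equation}
and these integrals converge absolutely.

3) {\it Rotation of $g$.} Consider the intervals $(t_j,t_{j+1})$, the
half-line $(t_{n+k},\infty)$, and a short initial interval to the left of
$t_1$ on which $g$ has constant sign. To each of them we assign an angle
$\theta$. If $n_a-n_b$ is odd there, then by \eqref{bv} the values of $g$
lie in one open quadrant, and $\theta$ is the direction of its bisector. If
$n_a-n_b$ is even, then $w$ stays on one coordinate axis. By the choice of
$\Pi$, the values of $g$ then lie on one closed half-axis, and $\theta$ is
its direction. In both cases $\sigma$ has the sign of $\sin\theta$, except
at finitely many points.

Let $t$ pass a point $t_j$. Suppose first that $t_j$ is a zero of $C$. Then
$w$ is the product of $C^{-1/2}$ and a function that is continuous and, by
regularity, nonzero at $t_j$. So the quadrant or half-axis turns through
$+\pi/2$.

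Suppose now that $t_j$ is a zero of only one of $A,B$. Then one term in
\eqref{bv} tends to infinity and the other stays bounded. Therefore $g/|g|$
has one-sided limits on the coordinate axes, and the right limit is $i$
times the left one. On the side where $n_a-n_b$ is even, $\theta$ is the
limiting direction. On the other side it differs from the limiting direction
by $\pm\pi/4$. So $\theta$ turns through $+\pi/4$ or $+3\pi/4$.

Thus $\theta$ can be chosen increasing from interval to interval. Its
initial value is a multiple of $\pi$, and its total increment $\Theta$
satisfies
\begin{equation}\label{rot}
\Theta\leq(n-k)\frac\pi2+2k\,\frac{3\pi}4=\left(\frac n2+k\right)\pi .
\end{equation}
The number $N=S(\sigma)$ is at most the number of multiples of $\pi$ in the
open interval $(0,\Theta)$. Hence $N\leq m$.

4) {\it The bound $2d$.} Choose $\tau_1<\cdots<\tau_N$ so that
$\sigma(t)\prod_j(\tau_j-t)$ does not change sign. Since
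$\sigma\not\equiv0$, the relations \eqref{mom} force $N\geq m-d+q$.

Multiply $\Pi\sigma$ successively by the $N$ factors $\tau_j-t$. By
\eqref{mom} and Lemma 1, the first $m-d$ multiplications do not decrease the
number of sign changes of the transform. Each of the others decreases it by
at most one. The final product has at most $q$ sign changes. Therefore
$$
S(\Delta)\leq q+N-(m-d)\leq q+d\leq2d .
$$

5) {\it The bound $2d-1$.} Only the case $q=d\geq1$ remains, and then $N=m$.
On the last interval $n_a=n_b=n$, so $\Theta\equiv n\pi/2\pmod\pi$. If
\eqref{rot} were strict, we would have $\Theta\leq(n/2+k-1)\pi\leq m\pi$ and
$N<m$. Hence no increment of $\theta$ equals $\pi/4$.

Since $\max a_i\neq\max b_i$, the point $t_1$ is not a zero of $C$. So the
first increment is $3\pi/4$, and the first two add up to $5\pi/4$ or
$3\pi/2$. It follows that $\tau_1=t_2$. Also $w\neq0$ on $(t_1,t_2)$, and
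therefore $\tau_1<r_1$.

This time we omit the factor $\tau_1-t$. Put
$\sigma_1(t)=\pm\,\sigma(t)\prod_{j=2}^m(\tau_j-t)$, with the sign chosen so
that $\sigma_1\geq0$ to the left of $\tau_1$ and $\sigma_1\leq0$ to the
right. As in part 4),
\begin{equation}\label{last}
S(\Delta)\leq S(L[\Pi\sigma_1])+d-1 .
\end{equation}
By \eqref{mom} the integral of $\sigma_1$ is zero, so
$U(t)=\int_0^t\sigma_1(y)\,dy\geq0$ for all $t$. Consider
$$
V(t)=\int_0^t\Pi(y)\sigma_1(y)\,dy=\Pi(t)U(t)-\int_0^t\Pi'(y)U(y)\,dy .
$$
On $(0,r_1)$ the polynomial $\Pi$ is positive and decreasing, so $V\geq0$
there. Since $\tau_1<r_1$, the continuous function $V$ is monotone on each
of the $d$ intervals into which the points $r_j$ divide $[r_1,\infty)$.
Hence $S(V)\leq d$. Finally, $L[\Pi\sigma_1](x)=xL[V](x)$, and Lemma 1
together with \eqref{last} gives $S(\Delta)\leq2d-1$. \eop

P r o o f \,of Theorem 1, part 1). Permute $\bb$ so that the vectors agree
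in $n-k$ positions, and call the other $k$ positions free. Suppose that
$\Delta$ has $M(n,k)+1$ distinct zeros. They are isolated, because $\Delta$
is analytic and $\Delta\not\equiv0$. Each of them is a crossing, a strict
local maximum or a strict local minimum.

If there are at least as many maxima as minima, increase a free weight of
$\ba$ slightly. Then $\Delta(x)$ strictly increases at every $x>0$. The
chosen crossings persist, and each chosen maximum produces two new ones. If
there are more minima, increase a free weight of $\bb$ instead. In both
cases we get $S(\Delta)>M(n,k)$.

For fixed $x>0$ the function $\beta(x,\cdot)$ is continuous on $\R_+^n$. So
the last inequality survives a further small perturbation, which we choose
to make the pair regular with exactly $n-k$ common weights. If $k<n$,
Proposition 1 gives $S(\Delta)\leq2k-2=M(n,k)$. If $k=n$, the largest
weights differ, and it gives $S(\Delta)\leq2n-3=M(n,n)$. This is a
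contradiction. \eop

{\bf 4. Attainability of the bound}. As in Yu's example \cite{Yu17}, we
perturb a vector with one dominating weight. The following lemma will also
serve in Section 5.

L e m m a \,2. {\it Fix a vector $\bb$ with positive components and a set
$J$ of $k$ indices. Let $T$ be a real polynomial of degree less than $k$.
Suppose that $\ba$ has positive components, $a_i=b_i$ for $i\notin J$, and
\begin{equation}\label{pert}
\prod_{i\in J}(1+2a_is)=\prod_{i\in J}(1+2b_is)+2\eta\,sT(s),\qquad\eta>0 .
\end{equation}
Let $h$ be the probability density with Laplace transform
$$
\widehat h(s)=\prod_{i=1}^n(1+2b_is)^{-1/2}\prod_{i\in J}(1+2b_is)^{-1}.
$$
Then $\Delta(x)/\eta\to T(d/dx)h(x)$ as $\eta\to0$, uniformly for bounded
$x$ and bounded coefficients of $T$.}

P r o o f. Put $\varphi(s)=\prod_{i=1}^n(1+2b_is)^{-1/2}$ and
$\psi(s)=sT(s)/\prod_{i\in J}(1+2b_is)$. The function $\psi$ is bounded for
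$\operatorname{Re}s\geq0$. On the line $\operatorname{Re}s=1$ the Laplace
transform of $\Delta/\eta$ equals
$$
\frac{\varphi(s)}{\eta s}\left[1-(1+2\eta\psi(s))^{-1/2}\right]
=T(s)\widehat h(s)+O\big(\eta|s|^{-n/2-1}\big).
$$
Since $h$ is $x^{n/2+k-1}$ times an entire function, $T\widehat h$ is the
transform of $T(d/dx)h$. The inversion formula gives
$\Delta(x)/\eta=T(d/dx)h(x)+O(\eta e^x)$. \eop

P r o o f \,of Theorem 1, part 2). The case $k=1$ is trivial. Let $k\geq2$
and $d=k-1$. Take
$$
\bb=\big(1/2,\ \varepsilon,\ 2\varepsilon,\ \ldots,\ (n-1)\varepsilon\big),
\qquad 0<\varepsilon<1/(2n),
$$
and let $J$ consist of the last $k$ indices. Then $h$ is the density of
$Y=Y_0+\varepsilon W$. Here $W>0$ is a sum of gamma variables not depending
on $\varepsilon$, and $Y_0$ is an independent standard gamma variable of
shape $\nu$, where $\nu=1/2$ if $k<n$ and $\nu=3/2$ if $k=n$.

Let $T(s)=\sum_{j=0}^dc_j(-s)^j$ and $f=T(d/dx)h$. For $p>0$ integration by
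parts, in which all boundary terms vanish, gives
$$
{\mathcal M}(p)=\int_0^\infty x^{p-1}f(x)\,dx
=\sum_{j=0}^dc_j(p-1)\cdots(p-j)\,\E Y^{p-1-j}.
$$
We let $\varepsilon\to0$ and find sign changes of ${\mathcal M}$ on both
sides of the point $p_0=d+1-\nu$.

For $p>p_0$ monotone convergence gives
$$
{\mathcal M}(p)\to\frac{\Gamma(p-p_0)}{\Gamma(\nu)}\sum_{j=0}^dc_je_j(p),
\qquad e_j(p)=\prod_{i=1}^j(p-i)\prod_{i=j+1}^d(p-1-i+\nu).
$$
The polynomial $e_j$ vanishes at $1,\ldots,j$. It does not vanish at $j+1$,
because $\nu$ is not an integer. So $e_0,\ldots,e_d$ form a basis of the
polynomials of degree at most $d$, and we can fix the $c_j$ by the identity
$$
\sum_{j=0}^dc_je_j(p)=\prod_{i=1}^d(p-d-1-i).
$$
Then for small $\varepsilon$ the function ${\mathcal M}$ has at least $d$
sign changes on $(p_0,\infty)$. At $p=p_0$ all $e_j$ with $j<d$ vanish and
the right-hand side does not. Hence $c_d\neq0$.

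For $0<p<p_0$ we have $\E Y^{p-1-d}\to\E Y_0^{p-1-d}=\infty$. The moments
with $j<d$ are of smaller order, since $\E Y^p$ stays bounded and
$$
y^{p-1-j}\leq\delta y^{p-1-d}+\delta^{-d}y^p,\qquad y>0,\quad0<\delta<1 .
$$
So for fixed noninteger $p\in(0,p_0)$ and small $\varepsilon$ the sign of
${\mathcal M}(p)$ is that of $c_d(p-1)\cdots(p-d)$. This gives $d$ more sign
changes if $\nu=1/2$, and $d-1$ more if $\nu=3/2$.

Fix $\varepsilon$ for which all these sign changes occur. By the rule of
signs, $S(f)\geq S({\mathcal M})\geq M(n,k)$. The $b_i$ are distinct, so for
small $\eta$ the right-hand side of \eqref{pert} has $k$ negative roots and
defines a positive vector $\ba$. By Lemma 2, $S(\Delta)\geq M(n,k)$ for
small $\eta$. Part 1) shows that equality holds and that $k(\ba,\bb)$ cannot
be less than $k$. \eop

C o r o l l a r y \,1. {\it Let $n\geq2$ and $\ba,\bb\in\R_+^n$. The
solutions $x>0$ of \eqref{main} form at most $n-1$ intervals (possibly
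degenerate), and $n-1$ intervals can occur. The values of $\beta(x,\ba)$ at
any $2n-2$ distinct positive points determine $\ba$ up to a permutation,
while for some $2n-3$ points this is false.}

P r o o f. Suppose that the set $\{\Delta\geq0\}$ has at least $n$
components. Increasing a weight of $\ba$ slightly, we get at least $2n-2$
crossings, contrary to Theorem 1. The other statements follow from Theorem 1
directly. \eop

C o r o l l a r y \,2. {\it Let $\ba,\bb\in\R_+^n$, let $\ba$ majorize
$\bb$ (in particular, $\sum a_i=\sum b_i$), and let $k=k(\ba,\bb)\geq2$.
Then the number of crossings is odd and at most $2k-3$, whatever $n$ is.}

P r o o f. The function $\E(Q_{\ba}-x)_+$ is convex and symmetric in $\ba$.
Hence $\int_x^\infty\Delta(y)\,dy\geq0$, with equality at $x=0$. Since
$\Delta$ has finitely many zeros, it is negative near $0$ and positive near
$\infty$. So $S(\Delta)$ is odd, and it is at most $2k-2$. \eop

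Thus the conjecture of Diaconis and Perlman holds for shape $1/2$ when only
two weights differ; in \cite{DP} this case was treated, for $n\geq3$, for
shapes not less than $1$. Also, Yu's examples with shape $1/2$ have exactly
three crossings. We do not determine the maximal number of crossings under
majorization for $k\geq4$.

{\bf 5. The second result}. Call a subset of a Euclidean space
{\it elementary} if it is definable in the structure $\R_{\rm an,exp}$. This
means that it is described by a finite formula which may contain real
constants, arithmetic operations, equalities and inequalities, the function
$\exp$, the restriction to a closed cube of any function analytic near that
cube, logical connectives, and quantifiers over real variables. A function
is called elementary if its graph is elementary.

This class is much wider than the class of elementary functions in the usual
sense. It contains logarithms and real powers, and it is closed under
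closures, suprema, derivatives and passing to roots of equations. For fixed
$n$ all sufficient conditions of \cite{Bur} are elementary. So is
majorization of the weights, of their logarithms or of their powers.

T h e o r e m \,2. {\it For every $n\geq3$ the set
${\mathcal S}_n=\{(\ba,\bb)\in\R_+^n\times\R_+^n:\ \ba\succeq\bb\}$ is not
elementary.}

We use two results of van den Dries, Macintyre and Marker.

(A) {\it Every elementary subset of $\R$ is a finite union of points and
intervals} \cite{DMM94} (this was first proved by van den Dries and Miller).

(B) {\it If an elementary function on a half-line has an asymptotic
expansion $\sum_{j\geq0}c_jx^{-j}$ as $x\to+\infty$, then the series
$\sum c_jz^j$ has a positive radius of convergence}
\cite[Section 5]{DMM97}.

They applied (B) to show that certain classical integrals are not definable.
Our task is to recover such an integral from the set ${\mathcal S}_3$, in
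which the variable $x$ no longer appears.

P r o o f. Setting the extra weights equal to zero, we may assume $n=3$.
Suppose that ${\mathcal S}_3$ is elementary.

1) {\it A family of pairs.} Fix $\bb=(1/2,1/2,1/4)$ and consider the
identity
\begin{equation}\label{cubic}
\prod_{i=1}^3(1+2a_is)=(1+s)^2\left(1+\frac s2\right)
+2\eta s\left[1-u(s+1)+v(s+1)^2\right].
\end{equation}
For bounded $u,v$ and small $\eta>0$ its right-hand side has the signs
$+,-,+,-$ at $s=0,-1,-3/2,-3$. So it defines a positive vector $\ba$, up to
order, and $\max a_i>1/2$. If $v>0$, then also $a_1a_2a_3>b_1b_2b_3$. In
that case \eqref{ends} shows that
\begin{equation}\label{pos}
\Delta(x)>0\quad\mbox{for all sufficiently small and all sufficiently
large }x .
\end{equation}

Let $G$ be the standard gamma distribution function of shape $3/2$. Define
$H$ by $H''=G$, $H(0)=H'(0)=0$, and put
$$
X(x)=\frac{H'(x)}{G(x)},\qquad Z(x)=\frac{H(x)}{G(x)},\qquad
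\rho_u(x)=uX(x)-Z(x).
$$
In Lemma 2 we now have $\widehat h(s)=2^{3/2}(s+1)^{-3}(s+2)^{-3/2}$, that
is, $h=2^{3/2}e^{-x}H$. Therefore, as $\eta\to0$,
\begin{equation}\label{lim}
\frac{\Delta(x)}{\eta}\to2^{3/2}e^{-x}(H-uH'+vH'')
=2^{3/2}e^{-x}G(x)\,[v-\rho_u(x)],
\end{equation}
uniformly for bounded $x,u,v$.

Since $G$ and $H'$ increase, $0<X\leq x$ and $0<Z\leq xX$. As $x\to\infty$,
$X\sim x$ and $Z\sim x^2/2$. So for $u>0$ the function $\rho_u$ tends to $0$
at the origin, is positive on $(0,u)$, and tends to $-\infty$ at infinity.
Hence it attains a positive maximum
$$
F(u)=\max_{x>0}\,[uX(x)-Z(x)].
$$

2) {\it The function $F$ is elementary.} Let ${\mathcal E}$ be the set of
triples $(\eta,u,v)$, $\eta>0$, for which some positive vector
$\ba\succeq\bb$ satisfies \eqref{cubic}. By our assumption ${\mathcal E}$
and its closure $\overline{\mathcal E}$ are elementary. So it suffices to
prove that
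\begin{equation}\label{F}
F(u)=\min\{v:\ (0,u,v)\in\overline{\mathcal E}\},\qquad u>0 .
\end{equation}
If $(0,u,v)\in\overline{\mathcal E}$, then \eqref{lim} gives $v\geq F(u)$.

Conversely, fix $u>0$. Choose $0<x_1<x_2$ so that $\rho_u$ attains its
maximum between these points and is less than $F(u)/2$ at both of them. Let
$0<\delta<F(u)/2$ and $I=[F(u)-\delta,F(u)+\delta]$. By \eqref{lim}, the
following holds for every sufficiently small $\eta>0$. First,
$\Delta(x_1)>0$ and $\Delta(x_2)>0$ for all $v\in I$. Second, the continuous
function
$$
\omega(v)=\min_{x_1\leq x\leq x_2}\Delta(x)
$$
is negative at the left end of $I$ and positive at the right end. Fix such
$\eta$ and let $v_*=\sup\{v\in I:\ \omega(v)<0\}$. Then $\omega(v_*)=0$.

If $v\in I$ and $\omega(v)<0$, there are two crossings in $(x_1,x_2)$. In
view of \eqref{pos}, a negative value of $\Delta$ outside $[x_1,x_2]$ would
give two more. But Theorem 1 allows only three. So for these $v$ we have
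$\Delta\geq0$ outside $[x_1,x_2]$, and by continuity the same is true for
$v=v_*$. Thus $(\eta,u,v_*)\in{\mathcal E}$. Since $\delta$ and $\eta$ can
be arbitrarily small, \eqref{F} follows.

3) {\it Recovery of $G$.} Let $E(x)=xG'(x)=x^{3/2}e^{-x}/\Gamma(3/2)$.
Differentiation verifies the identities
$$
H'=(x-3/2)G+E,\qquad 2H=(x-5/2)H'+xG .
$$
Dividing them by $G$, we get
\begin{equation}\label{rec}
G(x)=\frac{E(x)}{X(x)-x+3/2},\qquad x=\frac{4Z(x)+5X(x)}{2X(x)+2}.
\end{equation}

The function $F$ is convex, so the set where it is not differentiable is at
most countable. That set is elementary, and by (A) it is finite. Hence $F'$
exists and is continuous for large $u$. Since $X$ is unbounded,
$F'(u)\to\infty$ as $u\to\infty$.

For large $u$, let $x(u)$ be any point where $\rho_u$ is maximal. The line
$u'\mapsto u'X(x(u))-Z(x(u))$ supports the graph of $F$ at $u$, so
$$
X(x(u))=F'(u),\qquad Z(x(u))=uF'(u)-F(u).
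$$
By the second formula in \eqref{rec}, $x(u)$ is unique and is a continuous
elementary function of $u$. Moreover, $x(u)\geq F'(u)\to\infty$, so its
values cover a half-line. On that half-line the graph of $X$ consists of the
points $(x(u),F'(u))$, and therefore $X$ is elementary there. By the first
formula in \eqref{rec}, so is $G$.

Consequently, the function
$$
\Gamma(3/2)\,x^{-1/2}e^x[1-G(x)]
=\int_0^\infty\left(1+\frac yx\right)^{1/2}e^{-y}\,dy
$$
is elementary on a half-line. Its asymptotic expansion as $x\to\infty$ is
$\sum_{j\geq0}\binom{1/2}{j}j!\,x^{-j}$. The ratio of consecutive
coefficients equals $1/2-j$, so the radius of convergence is zero. This
contradicts (B). \eop

{\it Remark} 2. Both the dimension and the real setting matter. The set
${\mathcal S}_2$ is given by \eqref{logmaj}. For complex Gaussian variables
the distribution function is an exponential polynomial, so the corresponding
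set is elementary for every $n$.

{\bf 6. Examples}. 1. An elementary criterion may still exist on special
families of pairs. Let $n=3$, let all weights be positive, and let
$a_1a_2a_3=b_1b_2b_3$, so that the two ellipsoids have equal volumes. Then
$\ba\succeq\bb$ if and only if
\begin{equation}\label{vol}
\max_i a_i\geq\max_i b_i,\qquad
\sum_{i=1}^3\frac1{a_i}\geq\sum_{i=1}^3\frac1{b_i}.
\end{equation}
Necessity follows from \eqref{ends}. For sufficiency, multiply the largest
weight of $\ba$ and divide the smallest one by a number slightly greater
than $1$. Both inequalities \eqref{vol} become strict. A further small
perturbation makes all six weights distinct and keeps the products equal.
Now $d\leq1$, so Proposition 1 allows at most one crossing. By \eqref{ends},
$\Delta$ is positive near $0$ and near $\infty$. Hence $\Delta\geq0$, and it
remains to pass to the limit.

For instance, $(48,3,3)\succeq(18,12,2)$, although \eqref{logmaj} fails for
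$j=2$.

2. Let the observations $y_1,\ldots,y_n$, $n\geq2$, be independent
${\mathcal N}(0,1+\lambda)$, where $\lambda\geq0$ is the signal intensity.
Two detectors declare a signal when $\sum a_iy_i^2\geq1$ and
$\sum b_iy_i^2\geq1$, respectively, where $\ba,\bb\in\R_+^n$ and
$k(\ba,\bb)\geq1$. Suppose that their false alarm probabilities are equal,
that is, $\Delta(1)=0$. Their miss probabilities differ by
$\Delta(1/(1+\lambda))$. By Theorem 1, as $\lambda$ grows from $0$ to
$\infty$ the better detector changes at most $2n-4$ times. This number is
attained: take an extremal pair with $k=n$ and rescale both vectors so that
the last crossing is at $x=1$.

\renewcommand{\refname}{\centering\large\rm REFERENCES}
\end{document}
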